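\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The Vector Gaussian Two-Terminal Rate Region\\ When One Distortion Is Small\\ or the Correlation Is Moderate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders separately compress jointly Gaussian vectors $X_1$ and $X_2$ with nonsingular joint covariance, and a decoder must reproduce them with error covariances at most $D_1$ and $D_2$. We prove that Gaussian Berger--Tung coding with time sharing attains the entire rate region, in all dimensions, in each of two cases. In the first, $D_1\preceq\cov(X_1|X_2)$, while the source and $D_2$ are arbitrary. In the second, the largest canonical correlation $\rho$ is at most $1/\sqrt2$, while $D_1$ and $D_2$ are arbitrary. For every source and all distortion matrices, the scheme also attains each supporting line whose smaller weight is at most $\frac34(1-\rho^2)$ times the larger one. The converse rests on a new extremal inequality for two encoders, proved along a monotone path, and on explicit solutions of a system of matrix inequalities. The problem in full generality is not settled here.
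\end{abstract}

\section{Introduction}

Separate compression of correlated Gaussian vectors is one of the two problems for which Liu and Viswanath introduced their extremal inequality \cite{LV07}. The other is the vector Gaussian broadcast channel. In the source coding problem, encoder $i$ maps $X_i^n$ to a message $W_i$, and the decoder reproduces both sources under covariance constraints. A supporting line of the rate region leads to the problem
\begin{equation}
\inf_{n,\,W_1,\,W_2}\ \frac1n\Big[H(W_1|W_2)+\mu H(W_2)+\frac12\sum_{t=1}^n\sum_{i=1}^2\tr\{\Lambda_i\cov(X_i(t)|W_1,W_2)\}\Big], \label{eq:intro}
\end{equation}
where $0<\mu\le1$ and $\Lambda_1,\Lambda_2\succeq0$. The question is whether the Berger--Tung scheme \cite{B78,T78} with Gaussian test channels attains the infimum.

For scalar sources it does, by the work of Oohama \cite{O97} and of Wagner, Tavildar and Viswanath \cite{WTV08}; see also \cite{WCW10}. For vector sources with only one distortion constraint, the outer bound of \cite{LV07} is not always tight, and the region was determined by Rahman and Wagner \cite{RW15}. With two vector sources and two constraints, the closest earlier work is that of Wang and Chen \cite{WC13,WC14}. They bound each supporting line from below and prove tightness in high-resolution and weak-dependence regimes. A general converse has to use the fact that each constraint involves only one source, since lattice codes can beat the Gaussian Berger--Tung scheme when the decoder wants a linear combination of the two \cite{KP09}.

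Xu and Chen \cite{XC21}, building in part on \cite{WC19}, derive several extremal inequalities directly from the Karush--Kuhn--Tucker (KKT) conditions of the Gaussian problem, without enhancement. In effect, their monotone path interpolates linearly between two inverse covariance matrices of the Gaussian solution. The auxiliary variables in their inequalities come from a single encoder. We carry this idea to two separate encoders, for which no single-letter expression of \eqref{eq:intro} is available as a starting point.

Our main result, Theorem \ref{thm:region}, gives the whole rate region under any one of three explicit conditions. None of them depends on the dimensions or requires any matrices to commute. For instance, suppose that $X_2$ is $X_1$ plus independent Gaussian noise of covariance $K_0$. Then Gaussian Berger--Tung coding with time sharing is optimal whenever
\[
D_1\preceq K_0,
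\]
however strong the correlation and whatever $D_2$ is. It is also optimal for all $D_1,D_2$ when the largest canonical correlation is at most $1/\sqrt2$. When all three conditions fail, the theorem still gives the sufficiently steep and sufficiently flat supporting lines. We do not claim that the constant $1/\sqrt2$ is the best possible.

Section \ref{sec:ext} proves the extremal inequality, assuming that a system of linear matrix inequalities has a solution. Section \ref{sec:pair} solves that system in the cases we need, and Section \ref{sec:region} deduces the coding theorem.

Logarithms are natural. The letters $U,V,W,X,Y,Z$ denote random variables. Matrices of order $p_1+p_2$ are partitioned into blocks $C_{ij}$ of size $p_i\times p_j$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\cov(X|U)$ for the covariance of $X-\mathbb E[X|U]$. The largest canonical correlation of $C\succ0$ is
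\[
r(C)=\|C_{11}^{-1/2}C_{12}C_{22}^{-1/2}\|<1.
\]
Throughout, $0<\mu\le1$ and $\theta=1-\mu$.

\section{An Extremal Inequality for Two Encoders}\label{sec:ext}

Let $X=(X_1,X_2)\sim\mathcal N(0,K)$, where $X_i\in\mathbb R^{p_i}$ and $K\succ0$, and put $J=K^{-1}$. Let $X^n=(X(1),\dots,X(n))$ consist of independent copies of $X$.

\begin{definition}
A finite-valued pair $(U,V)$ is \emph{admissible} if $V$ is a function of $U$, $V\to X_2^n\to X_1^n$ is a Markov chain, and
\[
\Pr\{U=u\,|\,X^n=x^n\}=a_u(x_1^n)\,b_u(x_2^n)
\]
for some nonnegative measurable functions $a_u,b_u$.
\end{definition}

The main example is $U=(W_1,W_2)$ and $V=W_2$, where $W_i$ is a function of $X_i^n$. For $B=\diag(B_1,B_2)\succeq0$, set
\begin{equation}
C=(J+B)^{-1},\qquad \hat C=(K_{22}^{-1}+B_2)^{-1},\qquad
\psi_\mu(B)=\frac12\log|I+KB|-\frac\theta2\log|I+K_{22}B_2|. \label{eq:psi}
\end{equation}

\begin{definition}
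A matrix $N=\diag(N_1,N_2)\succ0$ and a $p_1\times p_2$ matrix $\Xi$ form a \emph{decoupling pair} for $(C,A,\mu)$ if
\begin{equation}
N\preceq C,\qquad
\Pi\triangleq\begin{pmatrix}N_1&\Xi\\ \Xi^T&\mu N_2\end{pmatrix}\succeq0,\qquad
\Gamma\triangleq C-N+\Pi-A\succeq0. \label{eq:pair}
\end{equation}
\end{definition}

\begin{theorem}\label{thm:ext}
Let $B_1,B_2,M_1,M_2,\Lambda$ be positive semi-definite, and put $A=C\Lambda C$. Suppose that
\begin{align}
C_{11}&=A_{11}+M_1, & B_1M_1&=0, \label{eq:kkt1}\\
C_{22}&=A_{22}+\theta\hat C+M_2, & B_2M_2&=0, \label{eq:kkt2}
\end{align}
and that $(C,A,\mu)$ has a decoupling pair. Then, for every $n$ and every admissible $(U,V)$,
\begin{equation}
\frac1n\big[I(X^n;U)-\theta I(X^n;V)\big]+\frac12\tr\{\Lambda(\Sigma-C)\}\ \ge\ \psi_\mu(B), \label{eq:ext}
\end{equation}
where $\Sigma=\frac1n\sum_t\cov(X(t)|U)$.
\end{theorem}

\begin{remark}
The proof gives the decoder Gaussian side information that makes the sources conditionally independent. This device comes from \cite{WA08,WTV08,WCW10}. The parametrization of the path and the use of the KKT conditions are adapted from \cite{XC21}. The additional step is to run two estimators along the path, one knowing $U$ and one knowing only $V$, and to compare them at every point. This comparison is what allows the off-diagonal block of $\Gamma$ to be chosen freely.
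\end{remark}

\subsection{Monotone Path Construction}

For $P\succeq0$, let $Y_P(t)=P^{1/2}X(t)+Z(t)$, where $Z^n$ is standard Gaussian and independent of $(X^n,U)$. Define
\begin{align*}
C_P&=(J+P+B)^{-1}, &
F_P&=\frac2nI(X^n;U|Y_P^n)-\log\frac{|J+P+B|}{|J+P|},\\
\Sigma_P&=\frac1n\sum_{t=1}^n\cov(X(t)|U,Y_P^n), &
G_P&=C_P^{-1}-C_P^{-1}\Sigma_PC_P^{-1}.
\end{align*}
Define $C_P^\circ,F_P^\circ,\Sigma_P^\circ,G_P^\circ$ by the same formulas, with $V$ in place of $U$ and $B^\circ=\diag(0,B_2)$ in place of $B$. The properties of these quantities that we need are proved in Appendix \ref{app:mmse}.

Fix a decoupling pair. For $\gamma\in[0,1]$, put
\[
C(\gamma)=(1-\gamma)C+\gamma N,\qquad P(\gamma)=C(\gamma)^{-1}-C^{-1}.
\]
Since $0\prec N\preceq C$, the path $P(\gamma)$ is smooth and nondecreasing. It starts at $0$ and satisfies $C_{P(\gamma)}=C(\gamma)$. We write $F(\gamma)$ for $F_{P(\gamma)}$, and likewise for the other quantities. Introduce the weights
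\begin{align*}
A(\gamma)&=(1-\gamma)A+\gamma\Pi,\\
E(\gamma)&=\theta\big[(1-\gamma)C^\circ(0)+\gamma C^\circ(1)-C^\circ(\gamma)\big].
\end{align*}

Clearly $A(\gamma)\succeq0$. To see that $E(\gamma)\succeq0$, let $Q=\diag(B_1^{1/2},0)$. Then $C^\circ(\gamma)^{-1}=C(\gamma)^{-1}-Q^2\succ0$, so $I-QC(\gamma)Q\succ0$. The Woodbury identity gives
\[
v^TC^\circ(\gamma)v=\max_w\big\{(v+Qw)^TC(\gamma)(v+Qw)-\|w\|^2\big\}.
\]
This is a maximum of affine functions of $\gamma$. It is therefore convex in $\gamma$, and $E(\gamma)\succeq0$ follows.

The perturbed function is
\begin{equation}
g(\gamma)=F(\gamma)-\theta F^\circ(\gamma)-\tr\{A(\gamma)G(\gamma)\}-\tr\{E(\gamma)G^\circ(\gamma)\}.
\end{equation}
At $\gamma=0$ we have $E(0)=0$ and $\tr\{AG(0)\}=\tr\{\Lambda(C-\Sigma)\}$. Thus $g(0)$ is twice the left side of \eqref{eq:ext} minus twice its right side.

At $\gamma=1$ the matrix $J+P(1)=N^{-1}-B$ is block diagonal. By Lemma \ref{lem:structure}(1), so is $G(1)$, and $\Xi$ drops out of $\tr\{\Pi G(1)\}$. Since $E(1)=0$,
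\begin{equation}
g(1)=F(1)-\theta F^\circ(1)-\tr\{N_\mu G(1)\},\qquad N_\mu\triangleq\diag(N_1,\mu N_2). \label{eq:g1}
\end{equation}
We shall show that $g$ is nonincreasing and that $g(1)\ge0$.

\subsection{Derivative Evaluation}

We work with integrated derivatives, so that no smoothness of $G$ is required. Let $0\le a<b\le1$, and let a dot denote $d/d\gamma$. Lemma \ref{lem:integral} gives
\begin{align}
F(a)-F(b)&=\int_a^b\tr\{(C-N)G(\gamma)\}\,d\gamma, \label{eq:d1}\\
-\theta\big[F^\circ(a)-F^\circ(b)\big]&=\theta\int_a^b\tr\{\dot C^\circ(\gamma)G^\circ(\gamma)\}\,d\gamma. \label{eq:d2}
\end{align}
By Lemma \ref{lem:monotone}, $G(\gamma)$ and $G^\circ(\gamma)$ are nondecreasing. Their weights are positive semi-definite, so Lemma \ref{lem:product} yields
\begin{align}
\tr\{A(\gamma)G(\gamma)\}\Big|_a^b&\ge\int_a^b\tr\{(\Pi-A)G(\gamma)\}\,d\gamma, \label{eq:d3}\\
\tr\{E(\gamma)G^\circ(\gamma)\}\Big|_a^b&\ge\theta\int_a^b\tr\big\{\big(C^\circ(1)-C^\circ(0)-\dot C^\circ(\gamma)\big)G^\circ(\gamma)\big\}\,d\gamma. \label{eq:d4}
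\end{align}

When \eqref{eq:d1}--\eqref{eq:d4} are added, the terms in $\dot C^\circ$ cancel. By Lemma \ref{lem:structure}(2), only the $(2,2)$ block of $G^\circ$ can be nonzero. The $(2,2)$ blocks of $C^\circ(0)$ and $C^\circ(1)$ are $\hat C$ and $N_2$, respectively. Hence
\begin{equation}
g(a)-g(b)\ge\int_a^b\Big[\tr\{\Gamma G(\gamma)\}-\theta\tr\{(\hat C-N_2)G^\circ_{22}(\gamma)\}\Big]d\gamma. \label{eq:der}
\end{equation}

\subsection{Lower Bounds}

\subsubsection{Bound on \eqref{eq:der}}
Conditions \eqref{eq:kkt1} and \eqref{eq:kkt2} give
\[
\Gamma_{11}=M_1,\qquad \Gamma_{22}=M_2+\theta(\hat C-N_2).
\]
Since $\Gamma\succeq0$ and $B_1\Gamma_{11}=0$, the matrix $\Gamma$ is a sum of matrices $vv^T$ with $v=(v_1,v_2)$ and $B_1v_1=0$. Lemma \ref{lem:structure}(3) therefore gives
\[
\tr\{\Gamma G(\gamma)\}\ge\tr\{\Gamma G^\circ(\gamma)\}=\tr\{\Gamma_{22}G^\circ_{22}(\gamma)\}.
\]
So the integrand in \eqref{eq:der} is at least $\tr\{M_2G^\circ_{22}(\gamma)\}$. This is nonnegative by Lemma \ref{lem:structure}(4), because $B_2M_2=0$. Thus $g$ is nonincreasing.

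\subsubsection{Bound on \eqref{eq:g1}}
For $s\in(0,1]$, let $P_s=(sN)^{-1}-C^{-1}\succeq P(1)$. Then $C_{P_s}=sN$, and the $(2,2)$ block of $C^\circ_{P_s}$ is $sN_2$. For $0<\epsilon<1$,
\begin{align}
\big[F_{P_s}-\theta F^\circ_{P_s}\big]_{s=\epsilon}^{s=1}
&\overset{(a)}=\int_\epsilon^1\Big[\tr\{NG_{P_s}\}-\theta\tr\{N_2(G^\circ_{P_s})_{22}\}\Big]ds\nonumber\\
&\overset{(b)}\ge\int_\epsilon^1\tr\{N_\mu G_{P_s}\}\,ds
\ \overset{(c)}\ge\ (1-\epsilon)\tr\{N_\mu G(1)\}. \label{eq:leg2}
\end{align}
Here (a) uses Lemmas \ref{lem:integral} and \ref{lem:structure}(2), (b) uses Lemma \ref{lem:structure}(3) with $v_1=0$, and (c) uses Lemma \ref{lem:monotone}.

Since $V$ is a function of $U$, we have $I(X^n;U|Y_P^n)\ge\theta I(X^n;V|Y_P^n)$. Consequently,
\[
F_{P_\epsilon}-\theta F^\circ_{P_\epsilon}\ge-\log|I+(J+P_\epsilon)^{-1}B|,
\]
and the right side tends to $0$ as $\epsilon\to0$. Now \eqref{eq:leg2} gives $g(1)\ge0$. Therefore $g(0)\ge0$, which proves Theorem \ref{thm:ext}.

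\section{Existence of a Decoupling Pair}\label{sec:pair}

Theorem \ref{thm:ext} allows any $\Lambda\succeq0$. Separate constraints on the two sources make $\Lambda$ block diagonal, and we now exploit this.

\begin{theorem}\label{thm:pair}
Let $C\succ0$, $\Lambda=\diag(\Lambda_1,\Lambda_2)\succeq0$, $A=C\Lambda C$ and $r=r(C)$. Suppose that
\begin{equation}
A_{11}\preceq C_{11},\qquad A_{22}\preceq\mu C_{22}. \label{eq:data}
\end{equation}
Then $(C,A,\mu)$ has a decoupling pair in each of the following cases:
\begin{enumerate}
\item[(i)] $r^2\le\frac12$;
\item[(ii)] $\mu\le\frac34(1-r^2)$;
\item[(iii)] $\Lambda_1=0$ or $\Lambda_2=0$;
\item[(iv)] $p_1=p_2$ and all blocks of $C$ and $\Lambda$ are diagonal.
\end{enumerate}
\end{theorem}

\subsection{Normalization}

The statement is invariant under an invertible change of coordinates within each block. We may thus assume
\begin{equation}
C=\begin{pmatrix}I&L\\L^T&I\end{pmatrix},\qquad \|L\|=r. \label{eq:normal}
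\end{equation}
Put $S_1=LL^T$, $S_2=L^TL$ and $H=\mu I-A_{22}$. Then
\begin{equation}
A_{11}=\Lambda_1+L\Lambda_2L^T,\qquad A_{12}=\Lambda_1L+L\Lambda_2,\qquad A_{22}=\Lambda_2+L^T\Lambda_1L. \label{eq:A}
\end{equation}
By \eqref{eq:data},
\begin{equation}
0\preceq\Lambda_1\preceq A_{11}\preceq I,\qquad 0\preceq\Lambda_2\preceq A_{22}\preceq\mu I,\qquad 0\preceq H\preceq\mu I. \label{eq:order}
\end{equation}
The blocks of $\Gamma$ are
\[
\Gamma_{11}=I-A_{11},\qquad \Gamma_{12}=L+\Xi-A_{12},\qquad \Gamma_{22}=H+\theta(I-N_2).
\]
If $\Gamma_{12}=(I-A_{11})\Theta$ for some matrix $\Theta$, then
\begin{equation}
\Gamma=\begin{pmatrix}I\\ \Theta^T\end{pmatrix}(I-A_{11})\begin{pmatrix}I&\Theta\end{pmatrix}
+\diag\big(0,\ \Gamma_{22}-\Theta^T(I-A_{11})\Theta\big). \label{eq:schur}
\end{equation}
In that case, $\Theta^T\Theta\preceq\Gamma_{22}$ suffices for $\Gamma\succeq0$.

\subsection{Moderate Correlation: Case (i)}

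Let $\Delta_i=\frac12I-S_i\succeq0$. By \eqref{eq:order}, the matrices
\[
\Phi_1=2A_{11}-I,\qquad \Phi_2=\frac2\mu A_{22}-I,\qquad \Psi_1=2\Lambda_1-I,\qquad \Psi_2=\frac2\mu\Lambda_2-I
\]
have norm at most one. Choose
\begin{align}
N_i&=I-S_i^{1/2},\qquad i=1,2,\\
\Xi&=\frac{\mu}{3+\theta}\Big[\mu\Phi_1L\Phi_2+\theta L\Psi_2+\Delta_1\Psi_1L+(1+\theta)L\Psi_2\Delta_2+(2+\theta)L\Delta_2\Big]. \label{eq:Xi}
\end{align}
The singular value decomposition of $L$ shows that $N\succ0$ and
\[
C-N=\begin{pmatrix}S_1^{1/2}&L\\L^T&S_2^{1/2}\end{pmatrix}\succeq0.
\]
The coefficients in \eqref{eq:Xi} are chosen to produce the following factorization, which is verified in Appendix \ref{app:identity}.

\begin{proposition}\label{prop:identity}
With $\Xi$ as in \eqref{eq:Xi}, we have $\Gamma_{12}=(I-A_{11})\Theta$, where
\[
\Theta=\frac{1}{3+\theta}\,L\big[4\mu H+2\theta(3-\theta)I\big].
\]
\end{proposition}

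\subsubsection{Positivity of $\Gamma$}
Here $\Gamma_{22}=H+\theta S_2^{1/2}$. Since $r^2\le\frac12$ and $r\le\frac34$, every vector $y$ satisfies
\[
\|LHy\|^2\le\frac\mu2\,y^THy,\qquad \|Ly\|^2\le\frac34\,y^TS_2^{1/2}y.
\]
The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
(3+\theta)^2\|\Theta y\|^2
&\le\Big(\sqrt{8\mu^3}\,\sqrt{y^THy}+\sqrt{3\theta}\,(3-\theta)\sqrt{\theta\,y^TS_2^{1/2}y}\Big)^2\\
&\le\big[8\mu^3+3\theta(3-\theta)^2\big]\,y^T\Gamma_{22}y.
\end{align*}
Moreover,
\[
(3+\theta)^2-8\mu^3-3\theta(3-\theta)^2=1+\theta(3-5\theta+5\theta^2)>0.
\]
Hence $\Theta^T\Theta\preceq\Gamma_{22}$, and $\Gamma\succeq0$ by \eqref{eq:schur}.

\subsubsection{Positivity of $\Pi$}
For all $x\in\mathbb R^{p_1}$ and $y\in\mathbb R^{p_2}$,
\begin{align*}
2|x^T(\mu\Phi_1L\Phi_2+\theta L\Psi_2)y|&\le\tfrac1{\sqrt2}\big(\|x\|^2+\|y\|^2\big),\\
2|x^T\Delta_1\Psi_1Ly|&\le3\,x^T\Delta_1^2x+\tfrac13\,y^TS_2y,\\
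2|x^TL\Psi_2\Delta_2y|&\le\tfrac13\,x^TS_1x+3\,y^T\Delta_2^2y,\\
2|x^TL\Delta_2y|&\le x^TS_1^{1/2}\Delta_1x+y^TS_2^{1/2}\Delta_2y.
\end{align*}
The last line follows from the singular value decomposition of $L$. Using $1\le1+\theta$ and $2+\theta\le2(1+\theta)$, we obtain
\begin{equation}
2|x^T\Xi y|\le\frac{\mu}{3+\theta}\Big[x^Tf(S_1^{1/2})x+y^Tf(S_2^{1/2})y\Big], \label{eq:Xibound}
\end{equation}
where
\[
f(s)=\frac1{\sqrt2}+(1+\theta)w(s),\qquad
w(s)=3\Big(\frac12-s^2\Big)^2+\frac{s^2}{3}+2s\Big(\frac12-s^2\Big).
\]

Let $q(s)=3(1-s)-1/\sqrt2-w(s)$. On $[0,1/\sqrt2]$,
\[
q'(s)=-4+\frac{16}{3}s+6s^2(1-2s)\le-4+\frac{8\sqrt2}{3}+\frac29<0,
\qquad
q\Big(\frac1{\sqrt2}\Big)=\frac{17}{6}-2\sqrt2>0.
\]
Both strict inequalities reduce to $288<289$. Thus $q\ge0$ on this interval. It follows that $1/\sqrt2+w(s)\le3(1-s)$ and, in turn, that $w(s)\le\frac52(1-s)$. Therefore
\[
f(s)\le\Big(3+\frac52\theta\Big)(1-s)\le(3+\theta)\Big(1+\frac\theta2\Big)(1-s)\le\frac{3+\theta}{\sqrt\mu}\,(1-s).
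\]
The eigenvalues of $S_i^{1/2}$ lie in $[0,1/\sqrt2]$, so \eqref{eq:Xibound} gives
\[
2|x^T\Xi y|\le\sqrt\mu\,\big(x^TN_1x+y^TN_2y\big).
\]
Replacing $y$ by $\sqrt\mu\,y$ shows that $\Pi\succeq0$. This proves case (i).

\subsection{Unbalanced Weights: Case (ii)}

The hypothesis says that $\theta-r^2\ge\frac14(1-r^2)>0$. Choose
\[
N_1=\mu I,\qquad N_2=I-S_2/\theta,\qquad \Xi=L\Lambda_2(I-S_2).
\]
Then $N\succ0$, and
\[
C-N=\begin{pmatrix}\theta I&L\\L^T&L^TL/\theta\end{pmatrix}\succeq0.
\]
By \eqref{eq:A}, $\Gamma_{12}=(I-A_{11})L$. Also $\Gamma_{22}=H+L^TL$, so $\Gamma\succeq0$ by \eqref{eq:schur}.

The condition $\Pi\succeq0$ is equivalent to $\Xi^T\Xi\preceq\mu^2N_2$. Since $\Xi^T\Xi\preceq r^2\mu^2(I-S_2)^2$, it suffices to show that
\[
r^2(1-s)^2\le1-s/\theta,\qquad 0\le s\le r^2.
\]
The left side is convex in $s$ and the right side is affine, so only the endpoints need checking. The case $s=0$ is clear. At $s=r^2$,
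\[
r^2(1-r^2)^2\le\tfrac14(1-r^2)\le\theta-r^2\le1-r^2/\theta.
\]

\subsection{One Constraint and Scalar Sources: Cases (iii) and (iv)}

In case (iii), take $N=(1-r)I$ and $\Xi=0$. Only $\Gamma\succeq0$ needs proof. If $\Lambda_2=0$, then \eqref{eq:schur} holds with $\Theta=L$, and its last block is $(\mu+\theta r)I-S_2\succeq0$. If $\Lambda_1=0$, then
\[
\Gamma=\begin{pmatrix}L\\I\end{pmatrix}H\begin{pmatrix}L^T&I\end{pmatrix}
+\theta\begin{pmatrix}I&L\\L^T&rI\end{pmatrix}+\mu\diag(I-S_1,0)\succeq0.
\]

Case (iv) is a direct sum of problems with $p_1=p_2=1$. In each of them, the pairs $(\Lambda_1,\Lambda_2)$ allowed by \eqref{eq:data} form a bounded polygon. The conditions \eqref{eq:pair} are jointly convex in $(\Lambda,N,\Xi)$, so it suffices to treat the vertices. Those on the axes fall under case (iii).

At any other vertex, $A_{11}=1$, $A_{22}=\mu$, and $\Lambda_1+\Lambda_2=1+(1-L^2)\Lambda_2>1$. Put $\tau=1/(\Lambda_1+\Lambda_2)$, so that $\tau A_{12}=L$. Then $N=C-\tau A=\diag(1-\tau,1-\tau\mu)$ satisfies $0\prec N\preceq C$. With $\Xi=(1-\tau)A_{12}$, we get
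\[
\Gamma=\Pi-(1-\tau)A=\diag(0,\tau\mu\theta).
\]
Hence $\Gamma\succeq0$ and $\Pi\succeq0$. Theorem \ref{thm:pair} is proved.

\section{Rate Region of Vector Gaussian Two-Terminal Source Coding}\label{sec:region}

\subsection{Problem Statement}

The source is as in Section \ref{sec:ext}. A code of length $n$ consists of two encoders
\[
\phi_i:\mathbb R^{p_i\times n}\to\mathcal W_i,\qquad W_i=\phi_i(X_i^n),\qquad i=1,2,
\]
with finite message sets. Without loss of generality, the decoder uses conditional means. Given $D_1,D_2\succ0$, a pair $(R_1,R_2)$ is achievable if for every $\epsilon>0$ there is a code with
\begin{equation}
\frac1n\log|\mathcal W_i|\le R_i+\epsilon,\qquad
\frac1n\sum_{t=1}^n\cov(X_i(t)|W_1,W_2)\preceq D_i+\epsilon I,\qquad i=1,2. \label{eq:code}
\end{equation}
The set $\mathcal R(D_1,D_2)$ of achievable pairs is closed, and it is convex by time sharing.

A Gaussian test channel for encoder $i$ outputs $B_i^{1/2}X_i$ plus independent standard Gaussian noise. The error covariance given both outputs is $C=(J+B)^{-1}$. Call $B=\diag(B_1,B_2)\succeq0$ \emph{feasible} if $C_{11}\preceq D_1$ and $C_{22}\preceq D_2$. The Berger--Tung theorem \cite{B78,T78}, in its Gaussian form \cite{O97,WC13}, states that for feasible $B$ every pair with
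\begin{align*}
R_1&\ge\tfrac12\log|I+KB|-\tfrac12\log|I+K_{22}B_2|,\\
R_2&\ge\tfrac12\log|I+KB|-\tfrac12\log|I+K_{11}B_1|,\\
R_1+R_2&\ge\tfrac12\log|I+KB|
\end{align*}
is achievable. Let $\mathcal R_G(D_1,D_2)\subseteq\mathcal R(D_1,D_2)$ be the closed convex hull of all these pairs.

\begin{theorem}\label{thm:region}
Let $p_1,p_2$ be arbitrary, let $K,D_1,D_2\succ0$, and put $J=K^{-1}$ and $\rho=r(K)$.
\begin{enumerate}
\item We have $\mathcal R(D_1,D_2)=\mathcal R_G(D_1,D_2)$ if at least one of the following holds:
\begin{enumerate}
\item[(a)] $\rho\le1/\sqrt2$;
\item[(b)] $D_i^{-1}\succeq\cov(X_i|X_j)^{-1}-K_{ii}^{-1}$ for $(i,j)=(1,2)$ or for $(i,j)=(2,1)$;
\item[(c)] $\|D_1^{1/2}J_{12}D_2^{1/2}\|\le\sqrt2$.
\end{enumerate}
\item Whether or not any of these holds, $w_1R_1+w_2R_2$ has the same infimum over the two regions for all $w_1,w_2>0$ such that
\[
\min\{w_1,w_2\}\le\tfrac34(1-\rho^2)\max\{w_1,w_2\}.
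\]
\end{enumerate}
\end{theorem}

Condition (b) holds in particular when $D_1\preceq\cov(X_1|X_2)$. If $X_2$ is $X_1$ plus independent noise of covariance $K_0$, then $\cov(X_1|X_2)^{-1}=K_{11}^{-1}+K_0^{-1}$, and (b) with $i=1$ reads $D_1\preceq K_0$.

\subsection{The Gaussian Optimization Problem}

For fixed $B$, the minimum of $R_1+\mu R_2$ under the three rate constraints is $\psi_\mu(B)$. It is attained at the corner where $R_2=\frac12\log|I+K_{22}B_2|$. Thus
\begin{equation}
\inf_{\mathcal R_G(D_1,D_2)}(R_1+\mu R_2)=\inf_{B\text{ feasible}}\psi_\mu(B). \label{eq:opt}
\end{equation}

\begin{lemma}\label{lem:kkt}
The infimum on the right of \eqref{eq:opt} is attained. At a minimizer $B$ there are positive semi-definite $M_1$, $M_2$ and $\Lambda=\diag(\Lambda_1,\Lambda_2)$ that satisfy \eqref{eq:kkt1}, \eqref{eq:kkt2}, \eqref{eq:data} and
\begin{equation}
\tr\{\Lambda_i(D_i-C_{ii})\}=0,\qquad i=1,2. \label{eq:slack}
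\end{equation}
\end{lemma}

\begin{IEEEproof}
The feasible set is closed and nonempty. Since $|I+K_{22}B_2|\le|I+KB|$, we have $\psi_\mu(B)\ge\frac\mu2\log|I+KB|$, which tends to infinity with $\|B\|$. So a minimizer exists.

The constraints are matrix convex in $B$, and a large multiple of $I$ satisfies all of them strictly. A minimizer of $\psi_\mu$ also minimizes the linearization of $\psi_\mu$ at that point over this convex set. Slater's condition therefore provides KKT multipliers \cite[Sec.~5.9]{BV04}. Stationarity of
\[
2\psi_\mu(B)+\sum_{i=1}^2\tr\{\Lambda_i(C_{ii}-D_i)\}-\sum_{i=1}^2\tr\{M_iB_i\},
\]
together with complementary slackness, gives \eqref{eq:kkt1}, \eqref{eq:kkt2} and \eqref{eq:slack}. Finally, $\hat C$ is the $(2,2)$ block of $(J+B^\circ)^{-1}\succeq C$. Hence $\hat C\succeq C_{22}$, and \eqref{eq:data} follows from \eqref{eq:kkt1} and \eqref{eq:kkt2}.
\end{IEEEproof}

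Theorem \ref{thm:pair} concerns the correlation of the estimation errors. The next lemma bounds it in terms of the data of the problem.

\begin{lemma}\label{lem:corr}
For every feasible $B$, the number $r=r(C)$ satisfies
\begin{equation}
r\le\rho,\qquad
\frac{r}{\sqrt{1-r^2}}\le\|D_1^{1/2}J_{12}J_{22}^{-1/2}\|,\qquad
\frac{r}{1-r^2}\le\|D_1^{1/2}J_{12}D_2^{1/2}\|. \label{eq:corr}
\end{equation}
In particular, each of (a), (b) and (c) implies $r^2\le\frac12$.
\end{lemma}

\begin{IEEEproof}
For $T_1,T_2\succeq0$, let $\nu(T_1,T_2)=\|T_1^{1/2}J_{12}T_2^{1/2}\|$. This is nondecreasing in each argument. Its square is the largest eigenvalue of $T_1J_{12}T_2J_{21}$. It is therefore unchanged by a change of coordinates within each block, with $T_1,T_2$ transforming as covariances.

Put $\Omega=C^{-1}=J+B$. In the coordinates \eqref{eq:normal},
\[
C_{ii}=I,\qquad (\Omega_{ii})^{-1}=I-S_i,\qquad J_{12}=\Omega_{12}=-L(I-S_2)^{-1}.
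\]
Hence
\[
\nu\big((\Omega_{11})^{-1},(\Omega_{22})^{-1}\big)=r,\qquad
\nu\big(C_{11},(\Omega_{22})^{-1}\big)=\frac{r}{\sqrt{1-r^2}},\qquad
\nu(C_{11},C_{22})=\frac{r}{1-r^2}.
\]
These identities do not use feasibility, and the first one at $B=0$ gives $\rho=\nu(J_{11}^{-1},J_{22}^{-1})$. Now \eqref{eq:corr} follows from $\Omega_{ii}\succeq J_{ii}$ and $C_{ii}\preceq D_i$.

Conditions (a) and (c) give $r^2\le\frac12$ by the first and third bounds. For (b) with $i=1$, note that
\[
\cov(X_1|X_2)^{-1}-K_{11}^{-1}=J_{12}J_{22}^{-1}J_{21}.
\]
So the right side of the second bound is at most one, and again $r^2\le\frac12$. The case $i=2$ is symmetric.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:region}}

Fix positive weights, arbitrary in part 1 and as stated in part 2. The hypotheses are symmetric in the two terminals, so we may take $(w_1,w_2)=(1,\mu)$ with $0<\mu\le1$. Let $B$ and $\Lambda$ be given by Lemma \ref{lem:kkt}. By Lemma \ref{lem:corr}, case (i) of Theorem \ref{thm:pair} applies in part 1, and case (ii) applies in part 2. So all hypotheses of Theorem \ref{thm:ext} hold.

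Let $(R_1,R_2)$ be achievable, and take a code satisfying \eqref{eq:code}. The pair $U=(W_1,W_2)$, $V=W_2$ is admissible. Therefore
\begin{align*}
R_1+\mu R_2+2\epsilon
&\ge\frac1n\big[H(W_1|W_2)+\mu H(W_2)\big]\\
&=\frac1n\big[I(X^n;U)-\theta I(X^n;V)\big]\\
&\overset{(a)}\ge\psi_\mu(B)-\frac12\sum_{i=1}^2\tr\{\Lambda_i(\Sigma_{ii}-C_{ii})\}\\
&\overset{(b)}\ge\psi_\mu(B)-\frac\epsilon2\tr\Lambda,
\end{align*}
where (a) is Theorem \ref{thm:ext}, and (b) uses \eqref{eq:code} and \eqref{eq:slack}. Letting $\epsilon\to0$ and using \eqref{eq:opt} shows that the two infima agree. This proves part 2.

In part 1 the infima agree for all positive weights. The set $\mathcal R_G(D_1,D_2)$ is closed, convex, upward closed and contained in the nonnegative quadrant. A point outside it can thus be strictly separated from it with nonnegative weights. The separation persists when both weights are slightly increased. Hence no achievable pair lies outside $\mathcal R_G(D_1,D_2)$, and part 1 follows.

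\begin{remark}
The same proof applies to any supporting line at which some Gaussian minimizer satisfies one of the cases of Theorem \ref{thm:pair}. Two known theorems are recovered in this way. If $D_2\succ K_{22}$, then \eqref{eq:slack} forces the multiplier of that constraint to vanish, and case (iii) gives the one-helper region of \cite{RW15}. If $p_1=p_2=1$, case (iv) gives the region of \cite{WTV08}.
\end{remark}

\begin{remark}
Suppose that the encoders take turns sending messages, for any finite number of rounds, and that each message is heard by the other encoder as well as by the decoder. The likelihood of the transcript $U$ factors as $a_u(x_1^n)b_u(x_2^n)$. So Theorem \ref{thm:ext} applies with $\mu=1$ and constant $V$. Under (a), (b) or (c), such interaction does not reduce the minimum sum rate.
\end{remark}

\section{Conclusion}

A monotone path with two estimators reduces the converse for vector Gaussian two-terminal source coding to the matrix inequalities \eqref{eq:pair}. With separate constraints on the two sources, these inequalities have a solution whenever the errors of the optimal Gaussian scheme have canonical correlations at most $1/\sqrt2$. This determines the rate region, in all dimensions, under any of conditions (a)--(c). We have not determined the region for general vector sources that violate all three conditions, nor the largest constant that can replace $1/\sqrt2$.

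\appendices

\section{Preliminaries on MMSE Matrices}\label{app:mmse}

We use the notation of Section \ref{sec:ext}. Let $P'=P+\Delta$ with $P,\Delta\succeq0$, and let $Y'(t)=\Delta^{1/2}X(t)+Z'(t)$ with fresh standard Gaussian noise. The statistic $P^{1/2}Y_P+\Delta^{1/2}Y'$ is sufficient for $X$. It equals $P'X$ plus independent Gaussian noise of covariance $P'$, as does $P'^{1/2}Y_{P'}$. Hence $(Y_P^n,Y'^n)$ may replace $Y_{P'}^n$ in all the quantities below.

Lemmas \ref{lem:monotone} and \ref{lem:integral} hold, with the same proofs, for the quantities marked with $\circ$. The first is an MMSE form of the matrix Fisher information inequality; compare \cite[App.~A]{XC21}.

\begin{lemma}\label{lem:monotone}
If $0\preceq P\preceq P'$, then $\Sigma_{P'}\preceq\Sigma_P$ and $G_P\preceq G_{P'}$.
\end{lemma}

\begin{IEEEproof}
The first claim holds because conditioning reduces the error covariance. For the second, let $\hat X(t)=\mathbb E[X(t)|U,Y_P^n]$. Since $C_{P'}^{-1}=C_P^{-1}+\Delta$, the estimator
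\[
\hat X(t)+C_{P'}\Delta^{1/2}\big(Y'(t)-\Delta^{1/2}\hat X(t)\big)
\]
has error $C_{P'}\big[C_P^{-1}(X(t)-\hat X(t))-\Delta^{1/2}Z'(t)\big]$. It cannot beat the conditional mean, so
\[
C_{P'}^{-1}\Sigma_{P'}C_{P'}^{-1}\preceq C_P^{-1}\Sigma_PC_P^{-1}+\Delta.
\]
Subtracting both sides from $C_{P'}^{-1}=C_P^{-1}+\Delta$ gives $G_{P'}\succeq G_P$.
\end{IEEEproof}

\begin{lemma}\label{lem:integral}
Along any continuously differentiable monotone path $P(\gamma)\succeq0$, $a\le\gamma\le b$,
\[
F_{P(b)}-F_{P(a)}=\int_a^b\tr\Big\{G_{P(\gamma)}\,\frac{d}{d\gamma}C_{P(\gamma)}\Big\}\,d\gamma.
\]
\end{lemma}

\begin{IEEEproof}
The I-MMSE formula \cite{GSV05} states that, for a square-integrable random vector $W$ and an independent standard Gaussian vector $Z$,
\[
I(W;W+Z)=\frac12\int_0^1\tr\cov(W|\sqrt s\,W+Z)\,ds.
\]
Put $m(P)=\frac2nI(X^n;Y_P^n|U)$. Apply the formula to $(\Delta^{1/2}X(t))_{t\le n}$, conditionally on $(U,Y_P^n)$. This gives
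\[
m(P+\Delta)-m(P)=\int_0^1\tr\{\Delta\Sigma_{P+s\Delta}\}\,ds.
\]
By Lemma \ref{lem:monotone}, the right side lies between $\tr\{\Delta\Sigma_{P+\Delta}\}$ and $\tr\{\Delta\Sigma_P\}$.

We may assume that the path is nondecreasing. Sum these bounds over a partition of $[a,b]$. The upper and lower sums differ by at most $\tr K$ times the largest norm of an increment of $P$. Refining the partition yields
\[
m(P(b))-m(P(a))=\int_a^b\tr\{\Sigma_P\dot P\}\,d\gamma.
\]
By the chain rule for mutual information, $F_P=m(P)-\log|J+P+B|+c$, with $c$ independent of $P$. The increment of $F$ is therefore the integral of $\tr\{(\Sigma_P-C_P)\dot P\}$. This equals $\tr\{G_P\dot C_P\}$, because $\dot C_P=-C_P\dot PC_P$.
\end{IEEEproof}

\begin{lemma}\label{lem:product}
On $[a,b]$, let $T(\gamma)\succeq0$ be continuously differentiable, and let $G(\gamma)$ be symmetric and nondecreasing. Then
\[
\tr\{T(b)G(b)\}-\tr\{T(a)G(a)\}\ge\int_a^b\tr\{\dot T(\gamma)G(\gamma)\}\,d\gamma.
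\]
\end{lemma}

\begin{IEEEproof}
For $\gamma<\gamma'$ we have $\tr\{T(\gamma')(G(\gamma')-G(\gamma))\}\ge0$. So the increment of $\tr\{TG\}$ on $[\gamma,\gamma']$ is at least $\tr\{(T(\gamma')-T(\gamma))G(\gamma)\}$. Sum over a partition and refine it. The sums converge to the integral because the entries of $G$ have bounded variation.
\end{IEEEproof}

\begin{lemma}\label{lem:structure}
Let $(U,V)$ be admissible, let $P\succeq0$, and let $v=(v_1,v_2)\in\mathbb R^{p_1+p_2}$.
\begin{enumerate}
\item[(1)] If $J+P$ is block diagonal, then so is $G_P$.
\item[(2)] The matrix $G_P^\circ$ vanishes outside its $(2,2)$ block.
\item[(3)] If $B_1v_1=0$, then $v^TG_Pv\ge v^TG_P^\circ v$.
\item[(4)] If $B_2v_2=0$, then $v^TG_P^\circ v\ge0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(1) The density of $X^n$ given $U=u$ and $Y_P^n=y^n$ is proportional to
\[
a_u(x_1^n)\,b_u(x_2^n)\prod_{t=1}^n\exp\Big(-\frac12x(t)^T(J+P)x(t)+x(t)^TP^{1/2}y(t)\Big).
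\]
When $J+P$ is block diagonal, this is a function of $x_1^n$ times a function of $x_2^n$. Hence $\Sigma_P$ is block diagonal. So is $C_P$, and therefore so is $G_P$.

(2) The Gaussian vector
\[
(J+P)X(t)-P^{1/2}Y_P(t)=JX(t)-P^{1/2}Z(t)
\]
has cross-covariance $I$ with $X(t)$ and $0$ with $Y_P(t)$. Its first block $\xi(t)$ is therefore independent of $(X_2^n,Y_P^n)$. By the Markov chain $V\to X_2^n\to(X^n,Z^n)$, it is also independent of $(V,Y_P^n)$.

Let $e(t)=X(t)-\mathbb E[X(t)|V,Y_P^n]$. The matrices $(C_P^\circ)^{-1}$ and $J+P$ have the same first block row. So the first block of $(C_P^\circ)^{-1}e(t)$ is $\xi(t)-\mathbb E[\xi(t)|V,Y_P^n]=\xi(t)$. Moreover,
\[
\mathbb E[\xi(t)e(t)^T]=\mathbb E[\xi(t)X(t)^T]=\begin{pmatrix}I&0\end{pmatrix}.
\]
Thus the first block row of $I-(C_P^\circ)^{-1}\Sigma_P^\circ$ is zero. The same then holds for $G_P^\circ$, which is symmetric.

(3) Here $C_P^{-1}v=(C_P^\circ)^{-1}v$. Also $\Sigma_P\preceq\Sigma_P^\circ$, because $V$ is a function of $U$. The claim follows from the definitions of $G_P$ and $G_P^\circ$.

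(4) Here $(C_P^\circ)^{-1}v=(J+P)v$. The claim follows from $\Sigma_P^\circ\preceq\cov(X|Y_P)=(J+P)^{-1}$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:identity}}\label{app:identity}

Substitute the definitions of $\Phi_i$ and $\Psi_i$ in \eqref{eq:Xi}. Since $\Delta_1L=L\Delta_2$, the scalar multiples of $L\Delta_2$ cancel, and we obtain
\begin{align*}
(3+\theta)\Xi={}&4\mu A_{11}LA_{22}-2\mu^2A_{11}L-2\mu LA_{22}+\mu(\mu-\theta)L\\
&+2\theta L\Lambda_2+\mu(I-2S_1)\Lambda_1L+(1+\theta)L\Lambda_2(I-2S_2).
\end{align*}
By \eqref{eq:A},
\[
S_1\Lambda_1L=LA_{22}-L\Lambda_2,\qquad L\Lambda_2S_2=A_{11}L-\Lambda_1L.
\]
After these substitutions, both $\Lambda_1L$ and $L\Lambda_2$ have coefficient $3+\theta$. Hence
\[
(3+\theta)(\Xi-A_{12})=-4\mu(I-A_{11})LA_{22}-2(\mu^2+1+\theta)A_{11}L+\mu(\mu-\theta)L.
\]
Now add $(3+\theta)L$ to both sides. Because $\mu=1-\theta$,
\[
3+\theta+\mu(\mu-\theta)=2(\mu^2+1+\theta)=4\mu^2+2\theta(3-\theta).
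\]
Therefore
\[
(3+\theta)\Gamma_{12}=(I-A_{11})L\big[4\mu(\mu I-A_{22})+2\theta(3-\theta)I\big],
\]
which is the stated factorization.

\end{document}
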